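# The Optimal Error of Analyst-Private Query Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private query release is the task of answering many averages over a sensitive database under differential privacy. When several analysts share the database, accurate mechanisms coordinate their answers, so the answers sent to some analysts can reveal what another one asked. Hsu, Roth and Ullman (STOC 2013) hid each analyst's whole workload from all the other analysts with error $\tilde O(n^{-1/3})$ on $n$ records, whereas $\tilde O(n^{-1/2})$ is possible without this protection. They left the necessary loss of accuracy as an open problem. We show that the optimal error is $\tilde\Theta(n^{-2/5})$. More precisely, with $m$ analysts, data budget $\epsilon$ and analyst budget $\eta$, the number of records needed for error $\alpha$ is
$$\tilde\Theta\Big(\frac{1}{\epsilon\alpha^2}\sqrt{\min\Big\{m,\frac1{\eta\alpha}\Big\}}\Big).$$
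The upper bound comes from a multi-scale mechanism in which each analyst corrects a shared synthetic sample. The lower bound comes from a second-order fingerprinting argument. The same hard instance shows that the error $\tilde O(n^{-1/4})$ of Dwork, Naor and Vadhan is optimal for their many-to-one notion of analyst privacy.

## 1 Introduction

In private query release, a curator holds $n$ records and answers linear queries about them while protecting every record. Adding independent noise to each answer supports only about $n^2$ queries. By contrast, a mechanism that shares information across queries can answer exponentially many of them, with error $\tilde O(n^{-1/2})$ [13]. Throughout, a tilde hides polylogarithmic factors in all parameters, including the number of queries and the size of the data universe.

Sharing creates a second risk, because the queries may themselves be secret. Suppose that competing drug companies study one patient registry. A company's queries describe its research program, and they influence the answers that its competitors receive. Dwork, Naor and Vadhan [8] identified this risk. Hsu, Roth and Ullman [15] then introduced *one-analyst-to-many-analyst privacy*, which protects the entire workload of each analyst against a coalition of all the others. They achieved error $\tilde O(n^{-1/3})$, and asked for error $\tilde O(n^{-1/2})$ or a proof that a loss is necessary.

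We show that neither exponent is the right one. The upper bound is easiest to explain by counting *corrections*, that is, steps in which the database is used to find a badly answered query. Making $H$ corrections at accuracy $\alpha$ takes about $\sqrt H/\alpha$ records. The mechanism of [15] publishes a synthetic database that serves all but about $\alpha^{-2}$ analysts. Each remaining analyst is served from scratch with about $\alpha^{-2}$ corrections, so $H\approx\alpha^{-4}$.

Our mechanism instead measures how far each analyst is from being served. If a change of $\ell_1$ norm $\gamma$ to the shared sample is enough, then about $\gamma^2/\alpha^2$ corrections serve her. If that many corrections fail, their normalized sum is a bounded function on which the shared model is wrong by $\gamma$, which may be much larger than $\alpha$. Such functions improve the model quickly, and only about $1/(\alpha\gamma^2)$ analysts fail at scale $\gamma$. Each of logarithmically many scales therefore costs about $\alpha^{-3}$ corrections, which gives $n\approx\alpha^{-5/2}$.

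Our contributions are the following.

- We give an analyst-private mechanism with error $\tilde O(n^{-2/5})$. Its running time is polynomial in the universe size and the other parameters.
- We prove a matching lower bound for all mechanisms. The two bounds agree in $\alpha$, $m$, $\epsilon$ and $\eta$, up to polylogarithmic factors.
- From the same instance, we obtain an $\Omega(n^{-1/4})$ lower bound for many-to-one privacy.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the mechanism and states the results, and Section 5 concludes. All proofs are in the supplemental materials.

## 2 Related Works

### 2.1 Private Query Release

Private multiplicative weights [13] attains error $\tilde O(n^{-1/2})$, and this rate is optimal [2, 7]. It was recently attained under pure differential privacy as well [12, 20]. These results protect records only.

### 2.2 Related Notions of Analyst Privacy

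***One-query-to-many-analyst privacy.*** This notion hides a single query, and it permits error $\tilde O(n^{-1/2})$ [15].

***One-analyst-to-many-analyst privacy.*** This is our main subject. To our knowledge, the best published error is the $\tilde O(n^{-1/3})$ of [15], which is also the bound quoted in the recent paper [5].

***Many-to-one-analyst privacy.*** This notion hides all other workloads from one analyst, but does not allow collusion. Error $\tilde O(n^{-1/4})$ is achieved in [8]. Cohen et al. [5] also derive consequences for this notion. We have not compared Theorem 4 with their bounds, and we claim no priority for it.

***Joint differential privacy.*** One-analyst-to-many-analyst privacy is joint differential privacy [17] with respect to the workloads. Our mechanism follows the billboard pattern [16], in which a private public signal is followed by individual computation. General jointly private mechanisms can be stronger than billboard mechanisms [1], and our lower bound covers all of them.

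### 2.3 Techniques That We Use

Our local procedure combines signed exponentiated gradient [18] with query selection by the exponential mechanism, as in [14]. From [15] we take two ideas: releasing samples from hidden multiplicative weights, and serving leftover analysts separately. Lemma 3 is a version of the target-charging technique of Cohen and Lyu [6].

The lower bound composes reconstruction [7, 11] with fingerprinting, following Bun, Ullman and Vadhan [2], and it uses score identities as in [4, 10]. The new ingredients are the scale-dependent witnesses in the upper bound and the second derivative in the lower bound.

## 3 Preliminaries and the Problem

| Symbol | Meaning |
|---|---|
| $\mathcal X$, $d$ | finite universe with $\lvert\mathcal X\rvert\ge2$, and $d=\ln(2\lvert\mathcal X\rvert)$ |
| $D$, $\bar D$ | database in $\mathcal X^n$ and its empirical distribution |
| $q(u)$ | $\sum_x q(x)u(x)$, for $q,u\in\mathbb R^{\mathcal X}$ |
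| $Q_i$ | workload of analyst $i\in[m]$, a list of $k$ queries $q:\mathcal X\to[-1,1]$ |
| $\mathrm{Lap}(s)$ | centered Laplace distribution with scale $s$ |

A mechanism receives $(D,Q_1,\dots,Q_m)$ and sends a vector $a_i\in\mathbb R^k$ to analyst $i$. We assume $\alpha,\epsilon,\eta\in(0,1]$ and $\beta,\delta\in(0,1/2]$.

Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, and likewise with $P$ and $P'$ exchanged.

**Definition 1 (Accuracy).** A mechanism is $(\alpha,\beta)$-accurate if, on every input, with probability at least $1-\beta$ every submitted query $q$ is answered to within $\alpha$ of $q(\bar D)$.

**Definition 2 (Data privacy).** A mechanism is $(\epsilon,\delta)$-data private if, for all workloads, replacing one record leaves the law of $(a_1,\dots,a_m)$ $(\epsilon,\delta)$-close.

**Definition 3 (Analyst privacy [15]).** A mechanism is $(\eta,\delta)$-analyst private if, for every input and every $i$, replacing $Q_i$ by any other workload leaves the law of $(a_j)_{j\ne i}$ $(\eta,\delta)$-close.

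**Definition 4 (Many-to-one privacy [8]).** A mechanism is $(\eta,\delta)$-many-to-one private if, for every input and every $i$, replacing all workloads other than $Q_i$ leaves the law of $a_i$ $(\eta,\delta)$-close.

The problem is to find the smallest $n$ for which Definitions 1–3 can hold together.

## 4 Methodology

We first describe the local procedure and the full mechanism. We then state the privacy guarantees, the utility bound and the lower bounds.

### 4.1 The Local Procedure

Let $\zeta=\alpha/4$ and $\gamma_j=2^{j-1}\zeta$. Let $J$ be the first index with $\gamma_J\ge2$, so that $\gamma_J<4$ and $J\le\log_2(32/\alpha)$. Set
$$\tau_1=1,\qquad \tau_j=\lceil 2d\gamma_j^2/\zeta^2\rceil\quad(2\le j\le J),\qquad \tau_{\rm tot}=\sum_{j=1}^J\tau_j\le 64d/\zeta^2 .$$
Algorithm 1 starts from a distribution $y$ and searches an $\ell_1$ ball of radius $\gamma$ around it. Its parameter $\epsilon_0$ is fixed in Section 4.2.

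> **Algorithm 1: Local$(Q,y,\gamma,\tau)$**
>
> 1. Set $G=0\in\mathbb R^{\mathcal X}$ and $\lambda=\zeta/\gamma$.
> 2. Repeat $\tau$ times:
>    - Set $u(x)=\sinh(\lambda G(x))\big/\sum_{x'}\cosh(\lambda G(x'))$ and $h=y+\gamma u$.
>    - Give each of the $2k$ signed queries $q\in\pm Q$ the score $q(\bar D-h)$. Give the symbol $\bot$ the score $3\zeta$.
>    - Select one of these $2k+1$ options with probability proportional to $\exp(\epsilon_0n\cdot\text{score}/4)$.
>    - If $\bot$ is selected, return the **answers** $(q(h))_{q\in Q}$. Otherwise add the selected query to $G$; this is one **correction**.
> 3. Return the **witness** $g=G/\|G\|_\infty$, with $g=0$ if $G=0$.

Both outcomes of the procedure are useful.

**Lemma 1 (Answers or a witness).** Run Local$(Q,y,\gamma_j,\tau_j)$. Suppose that every selected option has score within $\zeta$ of the maximum. Let $p$ be a distribution with $|q(y-p)|\le\zeta/2$ for all $q\in Q$. If answers are returned, their error is at most $\alpha$. If a witness $g$ is returned, then $g(\bar D-p)>\gamma_j$.

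### 4.2 The Multi-Scale Mechanism

Define
$$L=\ln\frac{10m^2k\,\tau_{\rm tot}}{\beta\delta},\qquad K=\Big\lceil\frac{8L}{\zeta^2}\Big\rceil,\qquad T_j=\Big\lfloor\frac{6d}{\gamma_j^2}\Big\rfloor+2,\qquad b=\Big\lceil\frac{270J\sqrt{dKL}}{\eta}\Big\rceil,$$
$$H=L+\min\Big\{m\tau_{\rm tot},\ \frac{1440Jbd^2}{\zeta^2}\Big\},\qquad \epsilon_0=\frac{\epsilon}{16\sqrt{HL}},\qquad \eta_0=\frac{\eta}{2J},\qquad n_0=\frac{4L}{\epsilon_0\zeta}.$$
Since $\gamma_j<4$ and $d\ge1$, we have $T_j\le40d/\gamma_j^2$.

The mechanism has one *phase* for each scale. A phase maintains a hidden distribution $p$ and is divided into *epochs*. Opening an epoch consists of three actions:

- Empty a list $W$ of witnesses.
- Draw a threshold noise $\nu\sim\mathrm{Lap}(2/\eta_0)$.
- Draw a *pool* of $K$ independent points from $p$, and let $y$ be its empirical distribution.

> **Algorithm 2: Multi-scale release**
>
> 1. Mark every analyst active.
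> 2. For $j=1,\dots,J$, set $p$ to the uniform distribution and open an epoch. Then, for each slot $i=1,\dots,m$:
>    - If analyst $i$ is active, run Local$(Q_i,y,\gamma_j,\tau_j)$. If it returns answers, send them to her and mark her inactive. Otherwise append the witness to $W$.
>    - Whether or not $i$ was active, test whether $|W|+\mathrm{Lap}(4/\eta_0)\ge2b+\nu$, using fresh noise. The test is skipped in the $T_j$-th epoch of the phase.
>    - If the test succeeds, close the epoch, update $p(x)\propto p(x)\exp\big(\frac{\gamma_j}{3b}\sum_{g\in W}g(x)\big)$, and open a new epoch.
> 3. Send zeros to any analyst who is still active.

**Remark 1.** Slot $i$ of a phase depends only on earlier slots of that phase and on slot $i$ of earlier phases. The analysts can therefore be served one at a time, with the same output distribution.

### 4.3 Privacy Guarantees

**Theorem 1.** Algorithm 2 is $(\eta,\delta)$-analyst private. If $n\ge n_0$, it is also $(\epsilon,\delta)$-data private.

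### 4.4 Utility Analyses

Call a run *regular* if the following three conditions hold:

1. Every selected option has score within $\zeta$ of the maximum.
2. In every epoch, $|q(y-p)|\le\zeta/2$ for all submitted queries $q$.
3. Every Laplace variable has magnitude at most $b/2$.

**Lemma 2.** If $n\ge n_0$, the run is regular with probability at least $1-\beta\delta$. On a regular run, all answers have error at most $\alpha$, and there are at most $H$ corrections in total.

**Theorem 2 (Upper bound).** Algorithm 2 is $(\alpha,\beta)$-accurate whenever $n\ge n_0$, and
$$n_0=O\Big(\frac{d^{5/4}JL^2}{\epsilon\alpha^2}\sqrt{\min\Big\{m,\frac1{\eta\alpha}\Big\}}\Big).$$

The first term of the minimum is the cost of serving all analysts separately. Up to polylogarithmic factors, sharing is thus never worse than that baseline.

### 4.5 Lower Bounds

For $\sigma\ge1$, consider the conditions
$$\alpha\le\frac1{400},\qquad k\ge\frac1{\alpha^{2}},\qquad |\mathcal X|\ge\frac{\sigma^2}{\alpha^2},\qquad \delta\le\frac{\epsilon}{100\,\sigma^{3/2}}.\tag{1}$$
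They ask only for polynomially large workloads and universes, and for polynomially small $\delta$. Below, $c_0>0$ is an absolute constant.

**Theorem 3 (Lower bound).** Let $\sigma=\min\{m,1/(\eta\alpha)\}$ and assume (1). Every $(\alpha,1/100)$-accurate mechanism that is $(\epsilon,\delta)$-data private and $(\eta,\delta)$-analyst private has
$$n\ge \frac{c_0\sqrt\sigma}{\epsilon\alpha^2}.$$

Solving Theorems 2 and 3 for $\alpha$ gives the optimal error.

**Corollary 1.** In the range (1), the optimal error under data privacy and analyst privacy is
$$\tilde\Theta\Big(\min\Big\{\frac{m^{1/4}}{(\epsilon n)^{1/2}},\ \frac{1}{\eta^{1/5}(\epsilon n)^{2/5}}\Big\}\Big).$$
In particular, fix $\epsilon$ and $\eta$, let $\delta=n^{-2}$, and let $m,k\ge n$ and $|\mathcal X|\ge n^2$ be polynomial in $n$. Then the optimal error is $\tilde\Theta(n^{-2/5})$.

The proof of Theorem 3 studies how much an analyst's answer responds to the values that her queries take at one record. Accuracy forces a positive response at records whose query values are informative. Data privacy forbids it at records whose query values are pure noise. To tell the two kinds apart, the mechanism must consult other workloads, and analyst privacy limits its ability to do so.

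Only this last step changes under Definition 4.

**Theorem 4 (Many-to-one privacy).** Let $\sigma=\min\{m,(\eta\alpha)^{-4}\}$ and assume (1). Every $(\alpha,1/100)$-accurate mechanism that is $(\epsilon,\delta)$-data private and $(\eta,\delta)$-many-to-one private has $n\ge c_0\sqrt\sigma/(\epsilon\alpha^2)$.

The table summarizes the errors for constant budgets and many analysts.

| Protection | Earlier upper bound | This paper |
|---|---|---|
| One query, against all others | $\tilde O(n^{-1/2})$ [15], optimal | — |
| One workload, against all others | $\tilde O(n^{-1/3})$ [15] | $\tilde O(n^{-2/5})$ and $\Omega(n^{-2/5})$ |
| All other workloads, against one analyst | $\tilde O(n^{-1/4})$ [8] | $\Omega(n^{-1/4})$ |

## 5 Conclusions

Hiding whole workloads multiplies the sample complexity of query release by $\sqrt{\min\{m,1/(\eta\alpha)\}}$, up to polylogarithmic factors. With at most $1/(\eta\alpha)$ analysts, serving them separately is essentially optimal. Further analysts add only polylogarithmic cost.

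Our bounds do not determine the exact power of $\log|\mathcal X|$. We also leave open the optimal rates for pure analyst privacy and for non-linear queries.

---

# Supplemental Materials

## Appendix A: Properties of Differential Privacy

**Property 1 (Group privacy; [19, Lemma 2.2]).** If a mechanism is $(\epsilon,\delta)$-data private, then changing $\kappa$ records leaves its output $(\kappa\epsilon,\kappa e^{\kappa\epsilon}\delta)$-close.

**Property 2 (Noisy threshold; [9, Theorem 3.23]).** Let $\nu\sim\mathrm{Lap}(2/\eta_0)$ and $\nu_i\sim\mathrm{Lap}(4/\eta_0)$ be independent. Given a finite sequence $(c_i)$, report the first $i$ with $c_i+\nu_i\ge2b+\nu$, or report that there is none. Changing every $c_i$ by at most $1$ changes the probability of each report by a factor of at most $e^{\eta_0}$.

**Property 3 (Privacy loss).** Let $P,P'$ be discrete laws. If $\ln(P/P')\le\epsilon$ outside an event of $P$-probability at most $\delta$, then $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. This follows by splitting $E$ along the exceptional event.

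**Property 4 (Expectations).** If $A,A'\in[-M,M]$ have $(\eta,\delta)$-close laws, then
$$\mathbb EA\le\mathbb EA'+(e^\eta-1)\mathbb E|A'|+2\delta M.$$
Indeed, integrating tail probabilities gives $\mathbb EA_+\le e^\eta\mathbb EA'_++\delta M$ and $\mathbb EA_-\ge e^{-\eta}\mathbb EA'_--\delta M$.

The next lemma lets us pay only for the selections that are corrections.

**Lemma 3 (Charging).** Let $0<\varepsilon'\le1$, $H'\ge L\ge1$ and $\xi\le\varepsilon'/(16\sqrt{H'L})$. Consider a random process with boundedly many marked steps. At marked step $t$, the past determines two laws $P_t,P'_t$ on a finite set with $|\ln(P_t/P'_t)|\le\xi$, and an outcome $o_t\sim P_t$ is drawn. At most one outcome of each step is designated *free*, and the others are *paid*.

Let $\Lambda=\sum_t\ln(P_t(o_t)/P'_t(o_t))$, and let $N_{\rm paid}$ count the paid outcomes. Then
$$\mathbb P(\Lambda>\varepsilon',\ N_{\rm paid}\le H')\le e^{-L}.$$

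*Proof.* Put $\theta=2L/\varepsilon'$, so that $\theta\ge1$ and $\theta\xi\le1/8$. Condition on the past at one marked step. Let $\rho=P'_t(o_t)/P_t(o_t)$, and let $\pi$ be the probability of a paid outcome.

The change in the mass of the free outcome is at most the total absolute change on the paid outcomes. Hence $\mathbb E|\rho-1|\le2(e^\xi-1)\pi$, and so $\mathbb E(\rho-1)^2\le2(e^\xi-1)^2\pi$. Since $\mathbb E\rho=1$, Taylor's theorem gives
$$\mathbb E\rho^{-\theta}\le1+\tfrac{\theta(\theta+1)}2e^{(\theta+2)\xi}\,\mathbb E(\rho-1)^2\le1+4\theta^2\xi^2\pi .$$
The last step uses $e^{(\theta+2)\xi}\le e^{3/8}$ and $e^\xi-1\le1.07\xi$.

Let $a=5\theta^2\xi^2\le5/64$. Multiplying the paid terms by $e^{-a}$ lowers this expectation by at least $(1-e^{-a})e^{-1/8}\pi\ge4\theta^2\xi^2\pi$. Iterating over the marked steps gives $\mathbb E\exp(\theta\Lambda-aN_{\rm paid})\le1$.

On the event in the statement, the exponent exceeds $2L-aH'\ge2L-5L/64\ge L$. Markov's inequality completes the proof. ∎

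## Appendix B: Lemmas for the Lower Bounds

In this appendix the mechanism is $(\alpha,1/100)$-accurate and $(\epsilon,\delta)$-data private, and (1) holds for some $1\le\sigma\le m$. Let $R_{\max}=(400\alpha)^{-2}\ge1$.

### B.1 Workloads That Reveal Cell Means

Let $R\le R_{\max}$ be a power of two, and let $\mathbf M$ be an $R\times R$ Hadamard matrix. Identify a subset of $\mathcal X$ with $([R]\times[N])\cup\{\circ\}$. We call $c\in[R]$ a *cell* and $x\in[N]$ a *label*.

A *table* $f:[R]\times[N]\to\{\pm1\}$ defines the queries
$$q_u(c,x)=\mathbf M_{uc}\,f(c,x),\qquad u\in[R],$$
which vanish on the rest of $\mathcal X$. We pad this workload with zero queries. Unused analysts submit only zero queries.

Suppose that every cell contains exactly $n'\ge n/(4R)$ records, and that all other records equal $\circ$. Let $\bar f_c$ be the mean of $f$ over the records in cell $c$. From the first $R$ answers $a$, define $\hat f$ by clipping the entries of $\frac n{n'R}\mathbf M^{\top}a$ to $[-1,1]$.

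**Lemma 4 (Decoding).** $\ \frac1R\sum_c\mathbb E|\hat f_c-\bar f_c|\le0.03$.

*Proof.* The true answers are $(n'/n)\mathbf M\bar f$. When all errors are at most $\alpha$, we get $\|\hat f-\bar f\|_2\le4R\alpha$. Then $\frac1R\|\hat f-\bar f\|_1\le4\sqrt R\,\alpha\le0.01$. The failure event contributes at most $2/100$. ∎

The following bound is the standard reconstruction argument.

**Lemma 5.** $\ n>R_{\max}/\epsilon$.

*Proof.* Let $\kappa=\min\{n,\lceil1/\epsilon\rceil\}$, and let $R$ be the largest power of two with $R\kappa\le n$. Suppose that $R\le R_{\max}$.

Take $N=2$, $f(c,1)=1$ and $f(c,2)=-1$. In each cell, place $\kappa$ copies of an independent uniform label. By Lemma 4, in some cell the sign of $\hat f_c$ recovers the label with probability at least $0.97$. Flipping that label changes $\kappa\le2/\epsilon$ records. Property 1 then gives $0.97\le0.03e^2+2e^2\delta/\epsilon$, which contradicts $\delta\le\epsilon/100$.

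Thus $R>R_{\max}\ge1$. This forces $\kappa=\lceil1/\epsilon\rceil$, and so $n\ge R\kappa>R_{\max}/\epsilon$. ∎

**Lemma 6.** Let $Z$ be an $n_1\times n_2$ matrix with independent centered entries of magnitude at most $B$ and variance at most $V$. Then $\mathbb E\|Z\|_{\rm op}^2\le n_1B^2+n_2\sqrt{n_1}\,V$.

*Proof.* The diagonal of $Z^\top Z$ has operator norm at most $n_1B^2$. Its off-diagonal part has expected squared Frobenius norm at most $n_2^2n_1V^2$. ∎

### B.2 The Hard Instance

From now on, $R$ is the largest power of two that is at most $R_{\max}$. By Lemma 5, $n\ge R$. Set
$$\kappa=\min\{\lfloor n/R\rfloor,\lfloor1/\epsilon\rfloor\},\qquad r=\big\lfloor\lfloor n/R\rfloor/\kappa\big\rfloor .$$
Then $n/(4R)\le r\kappa\le n/R$ and $\kappa\epsilon\le1$.

Let $s$ be an integer with $10^4\le s\le\sigma$, and suppose that
$$r\le\sqrt s/100.\tag{2}$$
We will derive a contradiction from (2) for suitable $s$. By (1) and (2), both $r\delta/\epsilon$ and $sr\delta$ are at most $10^{-4}$.

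Take $N=s^2+r$, so that $RN+1\le|\mathcal X|$ by (1). Let $\Pi$ be a law on $[0,1]$ with mean $1/2$. Generate an input as follows, making the choices in Steps 1–3 independently.

1. In each cell $c$, draw a uniformly random tuple of distinct labels $x_{c1},\dots,x_{cr}$. The database has $\kappa$ copies of each $(c,x_{cl})$ and is padded with $\circ$.
2. Draw $t_{cl}\sim\Pi$ for each $c\in[R]$ and $l\in[r]$.
3. Draw $v_{ic}$ uniformly from $[-\frac12,\frac12]$ for each $i\in[s]$ and $c\in[R]$.
4. Give each analyst $i\in[s]$ the workload of a table $f_i$. All table entries are conditionally independent signs. The entry $f_i(c,x_{cl})$ has mean $\mu_{icl}=v_{ic}t_{cl}$, and every other entry has mean zero.

Write $\bar f_{ic}$ and $\hat f_{ic}$ for the true and decoded cell means of analyst $i$. Define the scores
$$z_{icl}=\frac{f_i(c,x_{cl})-\mu_{icl}}{1-\mu_{icl}^2}.$$
Given $(x,t,v)$, they are independent and centered, with magnitude at most $2$ and variance at most $4/3$.

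Fix the labels $x$. The expectation $F_{ic}$ of $\hat f_{ic}$, taken over the tables and the mechanism, is a polynomial in the array $\mu$ that is affine in each entry. Differentiating the product law gives
$$\frac{\partial F_{ic}}{\partial\mu_{icl}}=\mathbb E[\hat f_{ic}z_{icl}],\qquad \frac{\partial^2F_{ic}}{\partial\mu_{icl}\,\partial\mu_{jcl}}=\begin{cases}\mathbb E[\hat f_{ic}z_{icl}z_{jcl}],&j\ne i,\\ 0,&j=i,\end{cases}\tag{3}$$
where the expectations are conditional on $(x,t,v)$. The vanishing of the term $j=i$ is important, because an analyst's own answers need not hide her workload.

Let $\phi(v)=1-4v^2\in[0,1]$, and define
$$w_{cl}=\frac1s\sum_{i=1}^s\phi(v_{ic})\,\hat f_{ic}\,z_{icl},\qquad \omega(u)=\frac1R\sum_{c,l}\mathbb E[w_{cl}\mid t_{cl}=u].$$
Here conditioning means setting $t_{cl}=u$ and generating everything else as above. By (3), $\omega$ is a polynomial on $[0,1]$.

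**Lemma 7 (Accuracy).** $\ \int u\,\omega(u)\,\Pi(du)\ge1/5$.

*Proof.* By (3), $\partial F_{ic}/\partial v_{ic}=\sum_lt_{cl}\,\mathbb E[\hat f_{ic}z_{icl}\mid x,t,v]$. Since $\phi(\pm\frac12)=0$, integration by parts in $v_{ic}$ gives
$$\int u\,\omega(u)\,\Pi(du)=\frac1{Rs}\sum_{i,c}\mathbb E\Big[\phi(v_{ic})\frac{\partial F_{ic}}{\partial v_{ic}}\Big]=\frac1{Rs}\sum_{i,c}\mathbb E[8v_{ic}\hat f_{ic}].$$
We have $\mathbb E[8v_{ic}\bar f_{ic}]=8\cdot\frac1{12}\cdot\frac12=\frac13$ and $|8v_{ic}|\le4$. By Lemma 4, the right side is at least $\frac13-0.12>\frac15$. ∎

**Lemma 8 (Data privacy).** $\ \omega(0)\le1/20$.

*Proof.* Fix $(c,l)$ and set $t_{cl}=0$. Then $z_{icl}=f_i(c,x_{cl})$ and $|w_{cl}|\le1$.

Run the mechanism with the $\kappa$ copies of $(c,x_{cl})$ replaced by $\circ$, and compute $w'_{cl}$ from its answers by the same formulas. Property 1, applied for each value of the random input, gives
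$$\mathbb E|w_{cl}|\le e\,\mathbb E|w'_{cl}|+e\kappa\delta .$$

Condition on all labels other than $x_{cl}$. Then $x_{cl}$ is uniform over the $N'=s^2+1$ remaining labels of cell $c$. Because $t_{cl}=0$, it is jointly independent of $v$, the tables and the new output.

Let $Z$ be the $N'\times s$ matrix of table entries at these labels. Its entries are independent uniform signs. The variable $w'_{cl}$ is a uniformly chosen coordinate of $Z\xi/s$, for a random vector $\xi\in[-1,1]^s$. By Lemma 6,
$$\mathbb E(w'_{cl})^2\le\frac{\mathbb E\|Z\|_{\rm op}^2}{sN'}\le\frac{N'+s\sqrt{N'}}{sN'}\le\frac2s .$$
Therefore $\omega(0)\le er\sqrt{2/s}+er\delta/\epsilon\le1/20$, by (2). ∎

## Appendix C: Proofs of the Results in the Main Text

We use Hoeffding's lemma [3]: if $Y\in[-1,1]$, then $\ln\mathbb Ee^{\lambda Y}\le\lambda\mathbb EY+\lambda^2/2$.

### C.1 Proof of Lemma 1

If $\bot$ is selected, every signed query has score at most $4\zeta=\alpha$. This proves the first claim.

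Otherwise, write $(\gamma,\tau)=(\gamma_j,\tau_j)$. Let $q_1,\dots,q_\tau$ be the selected queries, let $u_t$ be the vector used at step $t$, and let $G_t=q_1+\dots+q_t$. Each selected query has score at least $2\zeta$, so
$$q_t(\bar D-p)\ge\gamma\,q_t(u_t)+\tfrac32\zeta .\tag{4}$$

For $j=1$, we have $\tau=1$ and $u_1=0$. Then (4) and $\|q_1\|_\infty\le1$ give $g(\bar D-p)\ge\frac32\zeta>\gamma_1$.

For $j\ge2$, let $\Phi_t=\sum_{x}\sum_{\xi=\pm1}e^{\lambda\xi G_t(x)}$, so that $\Phi_0=e^d$. If $(x,\xi)$ is drawn with probability proportional to $e^{\lambda\xi G_{t-1}(x)}$, then $\xi q_t(x)$ has mean $q_t(u_t)$. Hoeffding's lemma gives $\Phi_t\le\Phi_{t-1}\exp(\lambda q_t(u_t)+\lambda^2/2)$.

Since $\Phi_\tau\ge e^{\lambda\|G_\tau\|_\infty}$ and $\lambda=\zeta/\gamma$, it follows that
$$\gamma\sum_{t=1}^\tau q_t(u_t)\ge\gamma\|G_\tau\|_\infty-\frac{d\gamma^2}{\zeta}-\frac{\zeta\tau}2\ge\gamma\|G_\tau\|_\infty-\zeta\tau .$$
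Summing (4) now gives $G_\tau(\bar D-p)\ge\gamma\|G_\tau\|_\infty+\zeta\tau/2$. Hence $G_\tau\ne0$ and $g(\bar D-p)>\gamma$. ∎

### C.2 Proof of Lemma 2

*Probability of regularity.* We bound the three kinds of failure.

- There are at most $m\tau_{\rm tot}$ selections. Given the past, each violates condition 1 with probability at most $(2k+1)e^{-\epsilon_0n\zeta/4}\le3ke^{-L}$.
- There are at most $2Jm$ pools. Given the past, Hoeffding's inequality shows that each violates condition 2 with probability at most $2mk\,e^{-K\zeta^2/8}\le2mk\,e^{-L}$.
- There are at most $3Jm$ Laplace variables. Each violates condition 3 with probability at most $e^{-b\eta_0/8}\le e^{-L}$, since $K\ge L$.

The total is at most $10m^2k\,\tau_{\rm tot}e^{-L}=\beta\delta$. For the rest of the proof, the run is regular.

*Accuracy.* A witness in phase $J$ would satisfy $g(\bar D-p)>2$ by Lemma 1. This is impossible, because $\|g\|_\infty\le1$. Every analyst therefore receives answers from Algorithm 1, and they have error at most $\alpha$.

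*Number of witnesses.* Fix a phase $j$. By condition 3, an epoch can close only when $|W|\ge b$. If its test is in use, it closes no later than the slot at which $|W|=3b$.

Consider a closed epoch. Let $\bar g$ be the average of its witnesses, and let $\vartheta=\gamma_j|W|/(3b)\in[\gamma_j/3,\gamma_j]$. The update is $p^+\propto pe^{\vartheta\bar g}$. By Hoeffding's lemma and Lemma 1,
$$\mathrm{KL}(\bar D\|p)-\mathrm{KL}(\bar D\|p^+)=\vartheta\bar g(\bar D)-\ln\mathbb E_pe^{\vartheta\bar g}\ge\vartheta\gamma_j-\frac{\vartheta^2}2\ge\frac{\gamma_j^2}6 .$$
The divergence starts at a value of at most $d$ and is nonnegative. Thus at most $\lfloor6d/\gamma_j^2\rfloor=T_j-2$ epochs close, and the $T_j$-th epoch is never opened. Phase $j$ consequently produces at most $3bT_j\le120bd/\gamma_j^2$ witnesses.

*Number of corrections.* In phase 1, each correction produces a witness, so there are at most $120bd/\zeta^2$ corrections.

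For $j\ge2$, the active analysts are those who produced a witness in phase $j-1$. Each makes at most $\tau_j\le3d\gamma_j^2/\zeta^2$ corrections. The number of corrections in phase $j$ is therefore at most
$$\frac{120bd}{\gamma_{j-1}^2}\cdot\frac{3d\gamma_j^2}{\zeta^2}=\frac{1440bd^2}{\zeta^2}.$$
The total over all phases is also at most $m\tau_{\rm tot}$. Hence it is at most $H$. ∎

### C.3 Proof of Theorem 1

*Data privacy.* Fix the workloads and two neighboring databases. The output is a function of the transcript of all pools, selections and closing decisions. In the probability of a transcript, only the factors for the selections depend on the database.

Replacing one record changes each score by at most $2/n$. Each selection therefore has absolute log-ratio at most $\epsilon_0$. Apply Lemma 3 with $\bot$ free, $H'=H$ and $\varepsilon'=\epsilon$. Together with Lemma 2, it shows that the log-ratio of the transcript exceeds $\epsilon$ with probability at most $e^{-L}+\beta\delta\le\delta$. Property 3 and symmetry give data privacy.

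*Analyst privacy.* Fix $D$, an analyst $i$, and two inputs that differ only in $Q_i$. Fix the coins of all calls to Algorithm 1 made for analyst $i$. It suffices to prove closeness for each choice of these coins, because closeness is preserved under mixtures.

Let the *view* consist of all pool points, all closing decisions, and all selections made for the other analysts. The view determines $(a_{i'})_{i'\ne i}$. Under either input, it also determines every witness, and hence every $p$ and every count $|W|$. For a given view, the witnesses of a phase can differ between the two inputs only at slot $i$.

The probability of a view is a product of three kinds of factors.

1. *Selections for other analysts.* These depend only on $D$, the current pool, and that analyst's workload and earlier selections. They are the same under both inputs.

2. *Closing decisions.* Each epoch whose test is in use contributes the probability of its recorded report in Property 2. The count sequences agree, except in the epoch that contains slot $i$, where they differ by at most one. These factors contribute at most $\eta_0$ to the log-ratio in each phase.

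3. *Pool points.* In phase $j$, the two sums of witnesses differ by at most $2$ in the supremum norm. Each draw therefore has absolute log-ratio at most $\xi=4\gamma_j/(3b)$, and there are at most $T_jK$ draws. The choice of $b$ and the bound $\gamma_j^2T_j\le40d$ give
$$\xi\le\frac{\eta_0}{16\sqrt{T_jKL}} .$$
Apply Lemma 3 with all outcomes paid and $H'=T_jK$. These factors contribute at most $\eta_0$ in phase $j$, except with probability $e^{-L}$.

The total log-ratio is thus at most $2J\eta_0=\eta$, except with probability $Je^{-L}\le\delta$. Property 3 and symmetry complete the proof. ∎

### C.4 Proof of Theorem 2

Accuracy follows from Lemma 2. We have $K=O(L/\alpha^2)$ and $b=O(J\sqrt d\,L/(\eta\alpha))$. Hence
$$H=O\Big(\frac{J^2d^{5/2}L}{\alpha^2}\min\Big\{m,\frac1{\eta\alpha}\Big\}\Big).$$
Substituting this into $n_0=256L^{3/2}\sqrt H/(\epsilon\alpha)$ gives the stated bound. ∎

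### C.5 Proof of Theorem 3

Let $s=\lfloor\min\{m,\sqrt R/(20\eta)\}\rfloor$, with $R$ as in Appendix B.2. Then $s\le\sigma$ and $\sigma=O(s+1)$. If $s<10^4$, the theorem follows from Lemma 5.

Assume that $s\ge10^4$. It suffices to refute (2). Indeed, if $r>\sqrt s/100$, then $r\ge2$. This forces $\kappa=\lfloor1/\epsilon\rfloor$, and so
$$n\ge Rr\kappa\ge\frac{R\sqrt s}{200\,\epsilon}=\Omega\Big(\frac{\sqrt\sigma}{\epsilon\alpha^2}\Big).\tag{5}$$

Suppose that (2) holds, and take $\Pi$ uniform on $[0,1]$. Let $\psi(u)=(1-u^2)/2$. Integration by parts and Lemmas 7 and 8 give
$$\int_0^1\psi(u)\,\omega'(u)\,du=\int_0^1u\,\omega(u)\,du-\frac{\omega(0)}2\ge\frac15-\frac1{40}=\frac7{40}.\tag{6}$$

We now bound the same integral using analyst privacy. By (3),
$$\frac{\partial}{\partial t_{cl}}\mathbb E[\hat f_{ic}z_{icl}\mid x,t,v]=\sum_{j\ne i}v_{jc}\,\mathbb E[\hat f_{ic}z_{icl}z_{jcl}\mid x,t,v].$$
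Consequently $\int_0^1\psi\,\omega'=\frac1R\sum_{j=1}^s\mathbb EA_j$, where
$$A_j=\sum_{c,l}\psi(t_{cl})\,v_{jc}\,z_{jcl}\,w^{-j}_{cl},\qquad w_{cl}^{-j}=\frac1s\sum_{i\ne j}\phi(v_{ic})\,\hat f_{ic}\,z_{icl}.$$
The statistic $A_j$ does not use the answers of analyst $j$, and $|A_j|\le Rr$.

Run the mechanism with $Q_j$ replaced by the zero workload. Compute $A_j'$ and $\tilde w^{-j}_{cl}$ from its answers by the same formulas. Analyst privacy, applied for each value of the random input, shows that $A_j$ and $A_j'$ have $(\eta,\delta)$-close laws.

In the new run, condition on $(x,t,v)$, the other tables and the output. The scores $z_{jcl}$ are then independent and centered. Hence $\mathbb EA_j'=0$. Since $|\psi(t_{cl})v_{jc}|\le\frac14$,
$$\mathbb E(A_j')^2\le\frac1{12}\sum_c\mathbb E\sum_l(\tilde w^{-j}_{cl})^2\le\frac1{12}\sum_c\frac{\mathbb E\|Z_c\|_{\rm op}^2}{s},$$
where $Z_c=(z_{icl})_{i,l}$ is an $s\times r$ matrix. The second inequality holds because $\tilde w^{-j}_{c\,\cdot}=Z_c^\top\xi/s$ for some $\xi\in[-1,1]^s$.

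By Lemma 6 and (2), $\mathbb E\|Z_c\|_{\rm op}^2\le4s+\frac43r\sqrt s\le6s$. Thus $\mathbb E(A_j')^2\le R/2$, and Property 4 gives $\mathbb EA_j\le2\eta\sqrt R+2\delta Rr$. Summing over $j$,
$$\int_0^1\psi\,\omega'\le\frac{2s\eta}{\sqrt R}+2sr\delta\le\frac1{10}+2\cdot10^{-4}.$$
This contradicts (6). ∎

### C.6 Proof of Theorem 4

Let $s=\lfloor\min\{m,R^2/(16\eta^4)\}\rfloor$. Again $s\le\sigma$ and $\sigma=O(s+1)$. By Lemma 5 and (5), it suffices to refute (2) when $s\ge10^4$.

Suppose that (2) holds, and take $\Pi$ uniform on $\{0,1\}$. Define
$$Y_{ic}=\phi(v_{ic})\sum_l(2t_{cl}-1)z_{icl},\qquad B_i=\sum_c\hat f_{ic}Y_{ic}.$$
Then $|B_i|\le2Rr$. Lemmas 7 and 8 give
$$\frac1{Rs}\sum_i\mathbb EB_i=\frac{\omega(1)-\omega(0)}2\ge\frac7{40}.\tag{7}$$

We claim that $\mathbb E[Y_{ic}\mid x,f_i]=0$. Let $\Psi$ be any function of $(x,f_i)$. As in (3), $\mathbb E[\Psi z_{icl}\mid x,t,v]$ is the derivative in $\mu_{icl}$ of a polynomial that is affine in $\mu_{icl}$ and involves only the means of analyst $i$. It therefore does not depend on $t_{cl}$. Since $\mathbb E(2t_{cl}-1)=0$, we get $\mathbb E[\Psi Y_{ic}]=0$, which proves the claim.

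The cells are generated independently, so the variables $Y_{ic}$, $c\in[R]$, are independent given $(x,f_i)$. Also $\mathbb EY_{ic}^2\le4r/3$.

Now replace all workloads other than $Q_i$ by zero workloads, and compute $B_i'$ from the new answers. These answers depend only on $(x,f_i)$ and the coins of the mechanism. Hence $\mathbb EB_i'=0$ and $\mathbb E(B_i')^2\le4Rr/3$.

Many-to-one privacy, Property 4 and $e^\eta-1\le(e-1)\eta$ give $\mathbb EB_i\le2\eta\sqrt{Rr}+4\delta Rr$. By (2) and the choice of $s$, we have $r\le R/(400\eta^2)$. The left side of (7) is therefore at most $\frac1{10}+4\cdot10^{-4}$, which is a contradiction. ∎
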